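\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mc}{\mathrm{mc}}

\title{Averaged small-gain theorems and maximum cuts\\ for hybrid networks in dissipation form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study by how much the internal gains of a hybrid network must be enlarged to account for destabilizing flows and jumps. The subsystems have candidate exponential ISS Lyapunov functions in dissipation form, with gains during flows only, and obey average or reverse average dwell-time conditions. We ask when all networks with given gains, net decay rates and overshoots are uniformly input-to-state stable. A small-gain condition on averaged gains is always necessary. It is also sufficient for two subsystems with arbitrary nonlinear gains, and for any number of subsystems with reversible (e.g., symmetric) linear gains. In the latter case, with independent jump times, it is a maximum cut problem. A linear matrix inequality then decides it up to the Goemans--Williamson factor $1.138\ldots$ on the links between subsystems with overshoot. By a recent hardness theorem for maximum cuts, no polynomial-time test has a smaller factor unless $\mathrm P=\mathrm{NP}$. For directed networks the averaged condition can fail to be sufficient. With independent jump times it is sufficient up to a factor $2$ for linear gains and $4$ for nonlinear gains.
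\end{abstract}

\section{Introduction}\label{sec:intro}

Small-gain theorems infer the stability of a network from estimates for its components. In the framework of input-to-state stability (ISS), they were obtained for two subsystems in \cite{JTP,JMW} and for $n\ge2$ subsystems in \cite{DRW07,DRW10}; see \cite{JL} for a recent survey. Subsystems described by dissipation inequalities are treated in \cite{ItoJiang,DIW}. Part of the appeal of this theory is that its conditions are essentially necessary: when they fail, some network with the given estimates is not stable (see, e.g., \cite{ItoJiang}).

For hybrid systems \cite{GST}, Lyapunov small-gain theorems were proved in \cite{LJH,DK,LNT}. If the flow or the jumps of a subsystem are destabilizing, the frequency of jumps has to be restricted by an average dwell-time (ADT) \cite{HM} or a reverse average dwell-time (RADT) \cite{HLT} condition. Networks in which all subsystems jump together and have the same type of instability are covered by \cite{DKMN,DM}. For different types, Liberzon, Ne\v si\'c and Teel \cite{LNT} multiply the Lyapunov function of a subsystem by an exponential of an auxiliary clock. Mironchenko, Yang and Liberzon \cite{MYL} extended this method to $n$ subsystems and reduced the number of subsystems to be modified; see also \cite{YLM}. Each modification multiplies the gains by a factor that is exponential in the chatter bound. It is asked in \cite[Section~5]{MYL} whether this enlargement can be avoided. Dashkovskiy and Feketa \cite[Section~6]{DF} meet the same obstacle for subsystems with different jump times, and leave a precise treatment open.

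In this paper, we ask what the correct enlargement is. We work with dissipation inequalities, which carry more information than the implications used in \cite{MYL,DF}, and we assume that the jump estimates contain no gains. Under its dwell-time condition, the $i$-th subsystem then has a net decay rate $\lambda_i$ and an overshoot $e^{2|h_i|}$. Bounding each clock by its worst value, as the clock method does, multiplies the loop gains by $e^{2|h_i|}$ for each subsystem on the loop. However, a clock value that is worst for the links entering a subsystem is best for the links leaving it. We show that the relevant gains are therefore \emph{averages} over the clock values.

In Section~\ref{sec:frame}, we introduce the model and the question: do given gains, net rates and overshoots guarantee ISS, uniformly over all networks that have them? In Section~\ref{sec:avg}, we formulate an averaged small-gain condition and prove that it is necessary. For two subsystems with arbitrary nonlinear gains, we prove that it is also sufficient. In Section~\ref{sec:eval}, we prove the same for any number of subsystems with reversible linear gains $\gamma_{il}$. If their jump times are independent, the exact condition reads
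\[
 \max_{\theta\in\{-1,1\}^n}\ \rho\Big(\big(\lambda_i^{-1}\gamma_{il}\cosh(h_i\theta_i-h_l\theta_l)\big)_{i,l}\Big)<1 ,
\]
where $\rho$ is the spectral radius. Thus the worst timing cuts the network into two groups that act in antiphase. We give a semidefinite test for this condition and show that no polynomial-time test is less conservative, in a sense made precise in Section~\ref{ssec:sdp}, unless $\mathrm P=\mathrm{NP}$. The sharp form of this last statement uses the preprint \cite{OAI}. For directed networks with linear gains and independent jump times, we place the enlargement between $\cosh^2h_i$ and $\cosh 2h_i$, and neither bound can be improved. Section~\ref{sec:end} summarizes the method and lists what remains open.

Several ingredients come from elsewhere. The clocks are those of \cite{LNT,MYL}. Planar positive \emph{linear} switched systems are stable iff all convex combinations of their modes are \cite{GSM}, and this fails in dimension three \cite{FMC}; Theorem~\ref{thm:two} is a nonlinear ISS counterpart of the first fact. The proof of Theorem~\ref{thm:rev} is related to the extremality of the Euclidean norm for sets of matrices closed under transposition \cite{PW}. Maximum cuts and semidefinite relaxations appear in the analysis of interval matrices in \cite{PR,BN}, and we use the rounding of Goemans and Williamson \cite{GW}.

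\section{Framework for hybrid networks}\label{sec:frame}

Let $\R_+:=[0,\infty)$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\mathcal A}$ for the distance to a set $\mathcal A$, and $\one$ for the vector of ones. Inequalities between vectors hold componentwise. For symmetric matrices, $\prec$ and $\preceq$ denote the semidefinite order. The classes $\K$, $\Kinf$ and $\KL$, hybrid time domains, solution pairs and the Dini derivative $\dot V(x;y)$ are as in \cite{GST,MYL}. Solution pairs need not be maximal.

The network consists of subsystems $\Sigma_1,\dots,\Sigma_n$ with state $x=(x_1,\dots,x_n)$ and input $u$. Each $\Sigma_i$ is assigned to a \emph{channel} $\kappa(i)\in\{1,\dots,m\}$, and subsystems in one channel jump together. At a jump, a nonempty set $I$ of channels \emph{fires}:
\begin{equation}\label{eq:net}
\begin{aligned}
 &\dot x_i\in F_i(x,u)\quad\text{for all } i, &\quad& (x,u)\in\mathcal C,\\
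 &x_i^+\in G_i(x,u)\ \text{ if }\kappa(i)\in I,\qquad x_i^+=x_i\ \text{ otherwise}, && (x,u)\in\mathcal D_I .
\end{aligned}
\end{equation}
The jumps are \emph{synchronous} if $m=1$, as in \cite{MYL}, and \emph{independent} if $m=n$ and $\kappa(i)=i$, as in \cite{DF}.

Throughout, we assume that there are locally Lipschitz functions $V_i$, bounded above and below by $\Kinf$ functions of $|x_i|_{\mathcal A_i}$ for compact sets $\mathcal A_i$, such that on the flow and jump sets, respectively,
\begin{align}
 \dot V_i(x_i;y)&\le-c_iV_i(x_i)+\sum_{l=1}^n\gamma_{il}(V_l(x_l))+\chi(|u|) &&\forall\, y\in F_i(x,u),\label{eq:flow}\\
 V_i(y)&\le e^{-d_i}V_i(x_i) &&\forall\, y\in G_i(x,u).\label{eq:jump}
\end{align}
Here $\gamma_{il}\in\K\cup\{0\}$, $\gamma_{ii}=0$ and $\chi\in\K$. The rate coefficients $c_i,d_i$ may have either sign. For example, \eqref{eq:jump} holds with $d_i=-\ln\mu$ for a switched subsystem whose Lyapunov functions in different modes differ by a factor of at most $\mu$. We write $V:=(V_1(x_1),\dots,V_n(x_n))$.

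Each channel $k$ has a frequency $\delta_k>0$ and an integer chatter bound $N_k\ge1$. Let $J_k(t,j)$ be the number of its firings up to the hybrid time $(t,j)$. The ADT and RADT conditions require that, whenever $(t',j')$ precedes $(t,j)$,
\begin{align}
 J_k(t,j)-J_k(t',j')&\le\delta_k(t-t')+N_k,\label{eq:adt}\\
 \delta_k(t-t')&\le J_k(t,j)-J_k(t',j')+N_k.\label{eq:radt}
\end{align}
A solution pair is \emph{admissible} if \eqref{eq:adt} holds for each channel containing a subsystem with $d_i<0$, and \eqref{eq:radt} holds for each channel containing a subsystem with $d_i>0$. Put
\begin{equation}\label{eq:data}
 \lambda_i:=c_i+\delta_{\kappa(i)}d_i,\qquad h_i:=-\tfrac12N_{\kappa(i)}d_i .
\end{equation}
Without coupling and input, $V_i$ decays along admissible solutions at the rate $\lambda_i$ with the overshoot $e^{2|h_i|}$. We assume that all $\lambda_i>0$, and write $\Lambda:=\diag(\lambda_i)$, $\bar\lambda:=\max_i\lambda_i$ and $\bar h:=\max_i|h_i|$.

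\begin{definition}\label{def:iss}
The \emph{data} of a network are $\kappa$, the gains $\gamma_{il}$ and the numbers $\lambda_i,h_i$. The data \emph{guarantee ISS} if there are $\beta\in\KL$ and $\zeta\in\Kinf$ such that, for every network with these data, every $g\ge0$ and every admissible solution pair with $\chi(|u|)\le g$,
\begin{equation}\label{eq:iss}
 |V(t,j)|\le\beta(|V(0,0)|,t)+\zeta(g)\qquad\forall\,(t,j)\in\dom x .
\end{equation}
\end{definition}

\begin{remark}
The estimate \eqref{eq:iss} gives an ISS estimate for the distance of $x$ to $\mathcal A_1\times\dots\times\mathcal A_n$. If every channel satisfies \eqref{eq:adt}, then $j\le\sum_k(\delta_kt+N_k)$, and we obtain pre-ISS in the hybrid time $t+j$ as defined in \cite{MYL}.
\end{remark}

\begin{remark}
Definition~\ref{def:iss} ranges over all parameters $c_i,d_i,\delta_k,N_k$ consistent with \eqref{eq:data}. Our sufficient conditions therefore apply to each choice of these parameters, while necessity refers to the whole class. For a single choice, Lemma~\ref{lem:real} and Theorem~\ref{thm:rev} give necessity up to an explicit error.
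\end{remark}

For $\theta\in\Theta:=[-1,1]^m$ and $w\in\R_+^n$, define
\[
 s_i(\theta):=e^{h_i\theta_{\kappa(i)}},\qquad
 f_i(w,\theta):=-\lambda_iw_i+s_i(\theta)\sum_{l=1}^n\gamma_{il}\big(w_l/s_l(\theta)\big).
\]
The next lemma is the clock modification of \cite{LNT,MYL}, with the clock values kept inside the gains.

\begin{lemma}\label{lem:clock}
For each admissible solution pair with $\chi(|u|)\le g$, there is a hybrid arc $\theta:\dom x\to\Theta$ such that the functions $W_i:=s_i(\theta)V_i(x_i)$ do not increase at jumps and satisfy
\begin{equation}\label{eq:W}
 \dot W_i\le f_i(W,\theta)+e^{\bar h}g
\end{equation}
almost everywhere during flows.
\end{lemma}

\begin{proof}
Fix a channel $k$. If all its subsystems have $d_i=0$, take $\theta_k:=0$. Otherwise put $a_k:=\delta_kt-J_k$, and let $r_k$ be
\begin{itemize}
\item the running maximum of $a_k$ minus $N_k$, if only \eqref{eq:adt} is imposed;
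\item the running minimum of $a_k$, if only \eqref{eq:radt} is imposed;
\item the constant $\inf_{\dom x}a_k$, if both are imposed.
\end{itemize}
In each case $\tau_k:=a_k-r_k\in[0,N_k]$. Moreover, for $\kappa(i)=k$ the function $d_ir_k$ is nonincreasing, and it is Lipschitz during flows. With $\theta_k:=2\tau_k/N_k-1$, we have
\[
 W_i=e^{d_i(r_k+N_k/2)}\cdot e^{-d_ia_k}V_i .
\]
The first factor is nonincreasing. By \eqref{eq:jump}, the second does not increase at jumps, since $a_k$ drops by $1$ exactly when channel $k$ fires. During flows, $\dot W_i\le-\delta_kd_iW_i+s_i(\theta)\dot V_i$, and \eqref{eq:flow} gives \eqref{eq:W}.
\end{proof}

Since $e^{-\bar h}|V|\le|W|\le e^{\bar h}|V|$, it is enough to prove \eqref{eq:iss} for $W$.

\section{Averaged gains and small-gain theorems}\label{sec:avg}

For a finitely supported probability measure $\nu$ on $\Theta$, define the \emph{averaged gain operator} $\Gamma_\nu:\R_+^n\to\R_+^n$ by
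\[
 \Gamma_\nu(w)_i:=\E_\nu\Big[s_i(\theta)\sum_{l=1}^n\gamma_{il}\big(w_l/s_l(\theta)\big)\Big].
\]
As $\nu$ varies, the vectors $\Gamma_\nu(w)-\Lambda w$ fill the convex hull of the compact set $f(w,\Theta)$. Let $P:=\{p\in\R^n_+:\one^\top p=1\}$. By the minimax theorem,
\begin{equation}\label{eq:Phi}
 \Phi(w):=\max_\nu\min_i\big(\Gamma_\nu(w)-\Lambda w\big)_i=\min_{p\in P}\max_{\theta\in\Theta}p^\top f(w,\theta).
\end{equation}
The function $\Phi$ is continuous. By Carath\'eodory's theorem, the maximum over $\nu$ is attained by a measure with at most $n+1$ atoms.

\begin{definition}
The data satisfy the \emph{averaged small-gain condition} if there is an $\alpha\in\Kinf$ such that
\begin{equation}\label{eq:asg}
 \Phi(w)\le-\alpha(|w|)\qquad\forall\, w\in\R_+^n .
\end{equation}
\end{definition}

Thus \eqref{eq:asg} requires that $\Gamma_\nu(w)\ngeq\Lambda w$ for all $\nu$ and all $w\ne0$, with a margin. If all $h_i=0$, it is the uniform small-gain condition of \cite{MKG}.

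To show that it is necessary, we consider the network of scalar subsystems
\begin{equation}\label{eq:scalar}
 \dot x_i=-c_ix_i+\sum_{l=1}^n\gamma_{il}(|x_l|)+|u|,\qquad x_i^+=e^{-d_i}x_i ,
\end{equation}
in which flows and all firings are allowed everywhere. It satisfies \eqref{eq:flow} and \eqref{eq:jump} with $V_i=|x_i|$ and $\chi(r)=r$. The next lemma shows that admissible jump times can imitate any $\nu$.

\begin{lemma}\label{lem:real}
Fix the parameters $c_i,d_i,\delta_k,N_k$ and a measure $\nu$ with at most $R$ atoms. Put
\begin{equation}\label{eq:eta}
 \bar d:=\max_i|d_i|,\qquad\sigma:=R\bar\lambda\max_k\frac{N_k}{\delta_k},\qquad\eta:=\bar d+\sigma+2\sqrt\sigma .
\end{equation}
Suppose that $w\in\R_+^n$ and $g\ge0$ satisfy
\begin{equation}\label{eq:large}
 \Gamma_\nu(e^{-\eta}w)+e^{-\bar h}g\one\ge e^{\eta}\Lambda w .
\end{equation}
Then \eqref{eq:scalar} with $u\equiv g$ has an admissible solution that either escapes to infinity in finite time, or satisfies $x\ge e^{-\bar h}w$ at arbitrarily large times $t$.
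\end{lemma}

\begin{proof}
Let $\theta^1,\dots,\theta^R$ be the atoms and $\nu_1,\dots,\nu_R\ge0$ their weights. Put $\Delta:=\max_kN_k/\delta_k$, $T_0:=\sqrt\sigma/\bar\lambda$ and $T:=T_0+R\Delta$. Then $T=(1+\sqrt\sigma)T_0$ and $\eta=\bar d+\bar\lambda T+\sqrt\sigma$. Divide each period $[pT,(p+1)T)$, $p=0,1,\dots$, into consecutive slots of lengths $\Delta+\nu_rT_0$, $r=1,\dots,R$. Choose integers $n_k^r\in\{0,\dots,N_k-1\}$ with $N_k(1+\theta_k^r)/2\in[n_k^r,n_k^r+1]$.

First, we define the jump times. Let $\tau_k:=\delta_kt-J_k$. At each multiple of $1/\delta_k$ that lies in an $r$-th slot, channel $k$ fires until $\tau_k\le n_k^r$, and it fires at no other time. At these instants $\tau_k$ is an integer, and between them it grows by $1$. Hence $\tau_k\in[0,N_k]$ at all times, so both \eqref{eq:adt} and \eqref{eq:radt} hold. Moreover, $\tau_k$ enters $[n_k^r,n_k^r+1]$ within time $N_k/\delta_k$ from the start of an $r$-th slot and stays there until the slot ends. With $\theta_k:=2\tau_k/N_k-1$, we thus have
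\begin{equation}\label{eq:track}
 e^{-\bar d}\le s_i(\theta)/s_i(\theta^r)\le e^{\bar d}\qquad\forall\, i
\end{equation}
on the final part of the slot, of length $\nu_rT_0$.

Second, put $W_i:=s_i(\theta)x_i$ and take a maximal solution with these jump times and $W(0)=w$. It exists for all $t$ unless it escapes to infinity. The function $W$ is unchanged at jumps, and
\[
 \dot W_i=-\lambda_iW_i+b_i(t),\qquad b_i:=s_i(\theta)\Big(\sum_l\gamma_{il}\big(|W_l|/s_l(\theta)\big)+g\Big)\ge0 .
\]
Suppose that $W(pT)\ge w$. Then $W\ge e^{-\bar\lambda T}w$ during the next period. From \eqref{eq:track}, the monotonicity of the gains and \eqref{eq:large}, it follows that
\[
 \int_{pT}^{(p+1)T}b_i\,dt\ge T_0e^{-\bar d}\big(\Gamma_\nu(e^{-\eta}w)_i+e^{-\bar h}g\big)
 \ge T_0e^{\sqrt\sigma}e^{\bar\lambda T}\lambda_iw_i\ge\lambda_iTe^{\lambda_iT}w_i\ge(e^{\lambda_iT}-1)w_i .
\]
Hence $W_i((p+1)T)\ge e^{-\lambda_iT}(w_i+\int b_i\,dt)\ge w_i$. The claim follows by induction.
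\end{proof}

\begin{theorem}\label{thm:nec}
Consider arbitrary data, with nonlinear gains allowed.
\begin{enumerate}
\item If the data guarantee ISS, then \eqref{eq:asg} holds.
\item If the jumps are independent and \eqref{eq:asg} holds for the gains $4\gamma_{il}$, then the data with the gains $\gamma_{il}$ guarantee ISS.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Fix $w\ne0$ and $g>e^{\bar h}\max\{0,-\Phi(w)\}$. A maximizer $\nu$ in \eqref{eq:Phi} satisfies $\Gamma_\nu(w)+e^{-\bar h}g\one>\Lambda w$. The parameters
\[
 N_k:=N,\qquad\delta_k:=N^2,\qquad d_i:=-2h_i/N,\qquad c_i:=\lambda_i-N^2d_i
\]
are consistent with the data, and $\eta\to0$ as $N\to\infty$. Thus \eqref{eq:large} holds for large $N$. By \eqref{eq:iss}, the solution from Lemma~\ref{lem:real} is bounded, and letting $t\to\infty$ gives $e^{-\bar h}|w|\le\zeta(g)$. Taking the infimum over $g$, we obtain \eqref{eq:asg} with $\alpha(r):=e^{-\bar h}\zeta^{-1}(e^{-\bar h}r)$. For $w=0$, both sides of \eqref{eq:asg} vanish.

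2. Consider the worst-case operator $\hat\Gamma(w)_i:=e^{|h_i|}\sum_l\gamma_{il}(e^{|h_l|}w_l)$, and let $\nu$ be uniform on $\{-1,1\}^n$. For $i\ne l$, the probability that $s_i$ is maximal and $s_l$ is minimal is at least $1/4$. Hence $\hat\Gamma\le4\Gamma_\nu$, and the assumption gives
\begin{equation}\label{eq:mbi}
 \Lambda w\le\hat\Gamma(w)+v\one\quad\Longrightarrow\quad\alpha(|w|)\le v .
\end{equation}
The rest follows the argument of \cite{DRW07}. Write $\hat g:=e^{\bar h}g$. By Lemma~\ref{lem:clock}, if $W\le M$ between $(t',j')$ and $(t,j)$, then
\begin{equation}\label{eq:voc}
 \Lambda W(t,j)\le\Lambda e^{-\Lambda(t-t')}W(t',j')+\hat\Gamma(M)+\hat g\one .
\end{equation}
Take for $M$ the componentwise maximum of $W$ over an initial segment of the solution. Then \eqref{eq:mbi} and \eqref{eq:voc} give
\begin{equation}\label{eq:ugs}
 \alpha(|W(t,j)|)\le\bar\lambda|W(0,0)|+\hat g .
\end{equation}
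Now fix $r$ and $\hat g$. Let $M(T)$ be the componentwise supremum of $W(t,j)$ over $t\ge T$, over all networks, and over all admissible solutions with $|W(0,0)|\le r$ and this input bound. It is finite by \eqref{eq:ugs} and nonincreasing in $T$. By \eqref{eq:voc},
\[
 \Lambda M(2T)\le\Lambda e^{-\Lambda T}M(0)+\hat\Gamma(M(T))+\hat g\one ,
\]
and \eqref{eq:mbi} gives $\lim_{T\to\infty}|M(T)|\le\alpha^{-1}(\hat g)$. Given $\varepsilon>0$, apply this to the finitely many bounds $\hat g=r,r/2,\dots,r/2^p$, where $\alpha^{-1}(r/2^p)\le\varepsilon/2$, and use \eqref{eq:ugs} for $\hat g>r$. We find a time $T(r,\varepsilon)$ such that
\[
 |W(t,j)|\le\varepsilon+\alpha^{-1}\big((2+\bar\lambda)\hat g\big)
\]
for all $\hat g$, whenever $|W(0,0)|\le r$ and $t\ge T(r,\varepsilon)$. This property and \eqref{eq:ugs} yield \eqref{eq:iss} by the standard construction in \cite[Lemma~2.7]{SW}.
\end{proof}

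For a feedback loop, no factor is lost. The Lyapunov function that shows this is in general neither a maximum nor a sum of functions of $W_1$ and $W_2$. We construct it from its level curves.

\begin{theorem}\label{thm:two}
Let $n=2$, with synchronous or independent jumps and arbitrary gains $\gamma_{12},\gamma_{21}\in\K\cup\{0\}$. Then the data guarantee ISS if and only if \eqref{eq:asg} holds.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:nec}, only sufficiency remains. Let $Q:=\R_+^2\setminus\{0\}$. By \eqref{eq:Phi}, \eqref{eq:asg} and continuity, each point of $Q$ has a neighborhood in $Q$ on which a constant vector $p\in P$ satisfies
\begin{equation}\label{eq:p}
 p^\top f(w,\theta)\le-\alpha(|w|)/2\qquad\forall\,\theta\in\Theta .
\end{equation}
This condition is convex in $p$. A partition of unity thus gives a smooth $P$-valued function $p$ on an open neighborhood of $Q$ in $\R^2$ that satisfies \eqref{eq:p} on $Q$. Since $f_i\ge-\lambda_iw_i$, we also have
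\begin{equation}\label{eq:p2}
 \lambda_1p_1(w)w_1+\lambda_2p_2(w)w_2\ge\alpha(|w|)/2\qquad\forall\, w\in Q .
\end{equation}

First, we define the Lyapunov function. Along the vector field $X:=(p_2,-p_1)$, the coordinate $\xi:=w_1-w_2$ increases at unit speed. Let $w\in Q$ with $w_1\ge w_2$, and follow $X$ backward from $w$. The first coordinate does not increase, and the second does not decrease. If $w_2=0$, then $p_1(w)>0$ by \eqref{eq:p2}, so the second coordinate becomes positive at once. Hence the trajectory stays in a compact subset of $Q$ until it meets the diagonal, after time $w_1-w_2$. Denote the meeting point by $(U(w),U(w))$. For $w_1\le w_2$, follow $X$ forward instead. In both cases $U(w)$ is the first component of the flow of $X$ at time $w_2-w_1$. So $U$ is smooth on a neighborhood of $Q$, and $0<U(w)\le\max\{w_1,w_2\}$ on $Q$. We extend it continuously by $U(0):=0$.

Second, $U$ is constant along $X$, so $\nabla U=\omega p$ with $\omega:=\one^\top\nabla U$. In the coordinates $\xi$ and $y:=(w_1+w_2)/2$, the trajectories of $X$ are the graphs of the solutions of the scalar equation $dy/d\xi=(p_2-p_1)/2$, and $U$ is the value of the solution at $\xi=0$. The derivative of a solution of a scalar equation with respect to its initial value is positive. Hence $\omega=\partial U/\partial y>0$ on $Q$. In particular, $U$ is nondecreasing in each variable.

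Third, $U$ is radially unbounded. Let $U(w)\le r$ and, say, $w_1\ge w_2$. On the trajectory from the diagonal to $w$, the second coordinate lies in $[0,r]$ and the first lies in $[\xi,\xi+r]$. By \eqref{eq:p2}, we have $\lambda_1p_1(\xi+r)\ge1$ for $\xi\ge\xi_0:=\alpha^{-1}(2\lambda_2r+2)$. The second coordinate decreases at the rate $p_1$, so if $w_1-w_2\ge\xi_0$, then
\[
 r\ge\int_{\xi_0}^{w_1-w_2}\frac{d\xi}{\lambda_1(\xi+r)} .
\]
This bounds $w$ in terms of $r$. Consequently, $U$ is bounded above and below by $\Kinf$ functions of $|w|$.

Last, consider $W$ from Lemma~\ref{lem:clock}. By monotonicity, $U(W)$ does not increase at jumps. During flows, if $W\ne0$ and $\alpha(|W|)\ge4e^{\bar h}g$, then \eqref{eq:W} and \eqref{eq:p} give
\[
 \tfrac{d}{dt}U(W)\le-\omega(W)\alpha(|W|)/4 .
\]
The function $\omega(w)\alpha(|w|)$ is continuous and positive on $Q$, so it is bounded below by a positive definite function of $U(w)$. The usual ISS Lyapunov argument \cite{SW} now yields \eqref{eq:iss}, with $\beta$ and $\zeta$ depending only on the data.
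\end{proof}

\section{Evaluating the averaged small-gain condition}\label{sec:eval}

In Sections~\ref{ssec:rev}--\ref{ssec:sdp}, the gains are linear. We identify them with the entries of a nonnegative matrix $\Gamma=(\gamma_{il})$, so that $\Gamma_\nu$ is the matrix with the entries $\gamma_{il}\E_\nu[s_i/s_l]$. By Perron--Frobenius theory \cite{BP}, some $w\in\R^n_+\setminus\{0\}$ satisfies $\Gamma_\nu w\ge\Lambda w$ iff $\rho(\Lambda^{-1}\Gamma_\nu)\ge1$. Since $\Phi$ is continuous and positively homogeneous, \eqref{eq:asg} is equivalent to
\begin{equation}\label{eq:asglin}
 \rho(\Lambda^{-1}\Gamma_\nu)<1\qquad\forall\,\nu .
\end{equation}

\subsection{Reversible networks}\label{ssec:rev}

We call the gains \emph{reversible} if there are $\pi_i>0$ with $\pi_i\gamma_{il}=\pi_l\gamma_{li}$ for all $i,l$, and we write $\Pi:=\diag(\pi_i)$. Symmetric gains are reversible. So are arbitrary positive gains on a tree with links in both directions, such as a chain or a star. For $\theta\in\Theta$, define the matrix $\Gamma[\theta]$ by
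\[
 \Gamma[\theta]_{il}:=\gamma_{il}\cosh\big(h_i\theta_{\kappa(i)}-h_l\theta_{\kappa(l)}\big).
\]
It equals $\Gamma_\nu$ for the measure with the weights $1/2$ at $\theta$ and at $-\theta$.

\begin{theorem}\label{thm:rev}
Suppose that the gains are linear and reversible, and let the channels be arbitrary. Then the data guarantee ISS if and only if
\begin{equation}\label{eq:cut}
 \rho_*:=\max_{\theta\in\{-1,1\}^m}\rho(\Lambda^{-1}\Gamma[\theta])<1 ,
\end{equation}
and this is equivalent to \eqref{eq:asg}. Moreover, fix any parameters $c_i,d_i,\delta_k,N_k$ consistent with the data, and define $\eta$ by \eqref{eq:eta} with $R=2$. If $\rho_*\ge e^{2\eta}$, then the network \eqref{eq:scalar} with these parameters and $u\equiv0$ has an admissible solution that does not converge to $0$.
\end{theorem}

\begin{proof}
If the data guarantee ISS, then \eqref{eq:asg} holds by Theorem~\ref{thm:nec}, and \eqref{eq:asglin} implies \eqref{eq:cut}.

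For the converse, note that $\Pi\Gamma[\theta]$ is symmetric. The matrix $\Lambda^{-1}\Gamma[\theta]$ is similar to the symmetric nonnegative matrix $(\Pi\Lambda)^{-1/2}\Pi\Gamma[\theta](\Pi\Lambda)^{-1/2}$. Hence
\begin{equation}\label{eq:nd}
 \rho(\Lambda^{-1}\Gamma[\theta])<1\iff\Pi\Gamma[\theta]\prec\Pi\Lambda .
\end{equation}
Pairing the terms $(i,l)$ and $(l,i)$ gives
\[
 w^\top\Pi f(w,\theta)=w^\top\Pi(\Gamma[\theta]-\Lambda)w .
\]
For $w\ge0$, the right-hand side is convex in $\theta$, so its maximum over $\Theta$ is attained at a vertex. By \eqref{eq:cut} and \eqref{eq:nd}, it is at most $-\varepsilon|w|^2$ for some $\varepsilon>0$. Thus $U:=W^\top\Pi W$ does not increase at jumps, and during flows
\[
 \dot U\le-2\varepsilon|W|^2+2e^{\bar h}g\,\one^\top\Pi W .
\]
This gives \eqref{eq:iss}.

For the last claim, let $\theta$ attain the maximum in \eqref{eq:cut} and let $w\ne0$ be a nonnegative Perron vector of $\Lambda^{-1}\Gamma[\theta]$. Then \eqref{eq:large} holds with $g=0$, and Lemma~\ref{lem:real} applies.
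\end{proof}

\begin{remark}
For synchronous jumps, \eqref{eq:cut} involves a single matrix, in which $\gamma_{il}$ is multiplied by $\cosh(N_1(d_i-d_l)/2)$. So only the links between subsystems with different jump rates are enlarged. For independent jumps with all $|h_i|=h$, the signs of $h_i\theta_i$ define a cut of the network. The gains across the cut are multiplied by $\cosh2h$, and the others are unchanged.
\end{remark}

\subsection{Directed networks}\label{ssec:dir}

Without reversibility, we obtain necessary conditions and sufficient conditions whose gains differ by a factor of less than $2$.

\begin{theorem}\label{thm:dir}
Suppose that the gains are linear.
\begin{enumerate}
\item For independent jumps, the data guarantee ISS if $\rho(\Lambda^{-1}\diag(\cosh2h_i)\Gamma)<1$, and only if $\rho(\Lambda^{-1}\diag(\cosh^2h_i)\Gamma)<1$.
\item For synchronous jumps, the data guarantee ISS if $\rho\big((\lambda_i^{-1}\gamma_{il}e^{|h_i-h_l|})_{i,l}\big)<1$, and only if $\rho\big((\lambda_i^{-1}\gamma_{il}\cosh(h_i-h_l))_{i,l}\big)<1$.
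\end{enumerate}
In both cases, the data guarantee ISS if \eqref{eq:asg} holds for the gains $2\gamma_{il}$.
\end{theorem}

\begin{proof}
For necessity, apply \eqref{eq:asglin} to the uniform measure on $\{-1,1\}^m$. In the second case this is the stated condition. In the first case $\Gamma_\nu=C\Gamma C$ with $C:=\diag(\cosh h_i)$, and $\Lambda^{-1}C\Gamma C$ is similar to $\Lambda^{-1}C^2\Gamma$.

In the second case, sufficiency follows from $s_i/s_l\le e^{|h_i-h_l|}$, which bounds $W$ by the solution of a stable positive linear system.

In the first case, we use diagonal weights as in \cite{MH}. Put $\tilde\lambda_i:=\lambda_i/\cosh2h_i$ and $\tilde\Lambda:=\diag(\tilde\lambda_i)$. As $\rho(\tilde\Lambda^{-1}\Gamma)=\rho(\tilde\Lambda^{-1}\Gamma^\top)<1$, there are vectors $a,b>0$ and a number $r\in(0,1)$ with $\Gamma a\le r\tilde\Lambda a$ and $\Gamma^\top b\le r\tilde\Lambda b$. For $y_i:=w_i/a_i$, we have
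\[
 \sum_{i,l}b_i\gamma_{il}a_l\,(s_iy_i)(y_l/s_l)
 \le\sum_{i,l}b_i\gamma_{il}a_l\,\frac{s_i^2y_i^2+s_l^{-2}y_l^2}{2}
 \le r\sum_i\tilde\lambda_ia_ib_i\,\frac{s_i^2+s_i^{-2}}2\,y_i^2
 \le r\sum_i\lambda_ia_ib_iy_i^2 .
\]
Hence $\sum_i(b_i/a_i)w_if_i(w,\theta)\le-(1-r)\sum_i\lambda_i(b_i/a_i)w_i^2$. We conclude as in Theorem~\ref{thm:rev}, with $U:=\sum_i(b_i/a_i)W_i^2$.

The last claim follows from $\cosh2h<2\cosh^2h$ and $e^{|h|}<2\cosh h$.
\end{proof}

\begin{remark}
Neither factor in the first case can be improved. Let all $h_i=h$. If the network is bipartite, directed or not, then the bipartition gives $\Gamma[\theta]=\cosh(2h)\Gamma$, so the sufficient condition is also necessary. If $n$ is even, $\Lambda=I$ and $\gamma_{il}=\gamma$ for all $i\ne l$, then
\[
 \Gamma[\theta]=\gamma\big(\cosh^2(h)\,\one\one^\top-\sinh^2(h)\,\theta\theta^\top-I\big)
\]
at the vertices. Hence $\rho_*=\gamma(n\cosh^2h-1)$, and $\rho_*/\rho(\Gamma)\to\cosh^2h$ as $n\to\infty$.
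\end{remark}

\begin{remark}
The quadratic Lyapunov function matters. For independent jumps, $\max_iw_i/a_i$ has a negative derivative along all $f(\cdot,\theta)$ only if $\hat\Gamma a<\Lambda a$, as one sees at $w=a$. Likewise, $b^\top w$ does so only if $\hat\Gamma^\top b<\Lambda b$, as one sees at the unit vectors. Both conditions require $\rho(\Lambda^{-1}\diag(e^{2|h_i|})\Gamma)<1$. This enlargement is of first order in $h_i$, whereas the true one is of second order.
\end{remark}

The averaged condition itself is not sufficient for all directed networks.

\begin{proposition}\label{prop:ring}
There are data with linear gains on a directed ring that satisfy \eqref{eq:asg} but do not guarantee ISS.
\end{proposition}

\begin{proof}
Fix $h>0$ and $b$ with $1/\cosh2h<b<1/\cosh^2h$. Number the subsystems $0,\dots,L$. Let $h_0:=h$, $\lambda_0:=\lambda$ and $\gamma_{0L}:=\lambda b$. For $i\ge1$, let $h_i:=0$ and $\lambda_i:=\gamma_{i,i-1}:=L$. All other gains vanish. The only cycle of $\Lambda^{-1}\Gamma_\nu$ has the weight
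\[
 b\,\E_\nu[s_0]\,\E_\nu[1/s_0]\le b\big(\tfrac12\E_\nu[s_0+1/s_0]\big)^2\le b\cosh^2h<1 .
\]
So \eqref{eq:asglin} holds for all $L$ and $\lambda$.

Let $s(t)$ be $2$-periodic, equal to $e^h$ on $[0,1)$ and to $e^{-h}$ on $[1,2)$. Put $z_0:=1/s$, and let $z_i$ be the periodic solution of $\dot z_i=L(z_{i-1}-z_i)$. Then $z_L(t)=\E[1/s(t-Y)]$ for an Erlang variable $Y$ with mean $1$ and variance $1/L$. Since $1/s(t-1)=s(t)$, the number $\mu:=\frac b2\int_0^2sz_L\,dt$ tends to $b\cosh2h$ as $L\to\infty$. Fix $L$ so that $\mu>1$.

Apply the firing rule from the proof of Lemma~\ref{lem:real} with two slots of length $1$, the targets $1$ and $-1$, the chatter bound $N$ and the frequency $N^2$. From the second period on, it produces a $2$-periodic signal $s_0$, which tends to $s$ in $L^1$ over a period as $N\to\infty$. We fix a large $N$, discard the first period, and replace $s$ by $s_0$ in the definitions of $z_i$ and $\mu$. We still have $\mu>1$.

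Now consider \eqref{eq:scalar} with $u\equiv0$ and $W_i:=s_ix_i$. Suppose that $W_0\ge1$ and $W_i\ge e^{-2\lambda}z_i$ for $i\ge1$ at the start of a period. Then $W_0\ge e^{-2\lambda}$ throughout the period, and hence also $W_i\ge e^{-2\lambda}z_i$ for $i\ge1$. At the end of the period,
\[
 W_0\ge e^{-2\lambda}\big(1+2\lambda\mu e^{-2\lambda}\big).
\]
This is at least $1$ if $\lambda$ is small. By induction, the solution does not converge to $0$.
\end{proof}

\subsection{An optimal polynomial-time test}\label{ssec:sdp}

In this subsection, the gains are linear and reversible and the jumps are independent. Then \eqref{eq:cut} involves $2^n$ matrices. It does not depend on the signs of the $h_i$, so we may assume that all $h_i\ge0$. Put
\[
 B:=\Pi\Gamma,\qquad C:=\diag(\cosh h_i),\qquad S:=\diag(\sinh h_i).
\]
We replace \eqref{eq:cut} by the linear matrix inequalities
\begin{equation}\label{eq:lmi}
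 CBC+D\prec\Pi\Lambda,\qquad SBS+D\succeq0
\end{equation}
in an unknown diagonal matrix $D$. To measure their conservatism, let $\Gamma^{(q)}$ be obtained from $\Gamma$ by multiplying the gains $\gamma_{il}$ with $h_ih_l\ne0$ by $q\ge1$. Let
\[
 q_*:=\max_{-1\le t<1}\frac{\pi(1-t)}{2\arccos t}=1.138\ldots
\]
be the reciprocal of the Goemans--Williamson constant \cite{GW}.

\begin{theorem}\label{thm:lmi}
Suppose that the gains are linear and reversible and the jumps are independent. If \eqref{eq:lmi} is feasible, then the data guarantee ISS. Conversely, if the data with the gains $\Gamma^{(q)}$ guarantee ISS for some $q\ge q_*$, then \eqref{eq:lmi} is feasible.
\end{theorem}

\begin{proof}
For $\theta\in\{-1,1\}^n$ and $E:=\diag(\theta)$, the addition formula for $\cosh$ gives
\[
 \Pi\Gamma[\theta]=CBC-E\,SBS\,E .
\]
If \eqref{eq:lmi} holds, then $-E\,SBS\,E\preceq EDE=D$, so $\Pi\Gamma[\theta]\prec\Pi\Lambda$. The first claim follows from \eqref{eq:nd} and Theorem~\ref{thm:rev}.

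Suppose that \eqref{eq:lmi} is infeasible, and let $\mathcal F$ be the set of diagonal $D$ with $SBS+D\succeq0$. The convex set $CBC-\Pi\Lambda+\mathcal F$ contains no negative definite matrix. By separation, there is a nonzero $X\succeq0$ with $\tr(X(CBC-\Pi\Lambda+D))\ge0$ for all $D\in\mathcal F$. Put $w_i:=\sqrt{X_{ii}}$. As $X_{il}\le w_iw_l$ and $CBC$ has nonnegative entries,
\[
 w^\top CBCw+\inf_{D\in\mathcal F}w^\top Dw\ge w^\top\Pi\Lambda w .
\]
The infimum is the finite value of a strictly feasible semidefinite program. By strong duality, it equals $-\tr(SBS\,Y)$ for some $Y\succeq0$ with $Y_{ii}=w_i^2$. Write $Y_{il}=w_iw_l\,v_i^\top v_l$ with unit vectors $v_i$, and define
\[
 \phi_{il}(t):=\cosh h_i\cosh h_l-t\sinh h_i\sinh h_l=\cosh(h_i-h_l)+(1-t)\sinh h_i\sinh h_l .
\]
We have shown that
\begin{equation}\label{eq:dual}
 \sum_{i,l}B_{il}w_iw_l\,\phi_{il}(v_i^\top v_l)\ge w^\top\Pi\Lambda w .
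\end{equation}
As in \cite{GW}, let $\theta_i$ be the sign of $z^\top v_i$ for a standard Gaussian vector $z$. Then
\[
 \E[1-\theta_i\theta_l]=\tfrac2\pi\arccos(v_i^\top v_l)\ge(1-v_i^\top v_l)/q_* .
\]
Hence $q\,\E[\phi_{il}(\theta_i\theta_l)]\ge\phi_{il}(v_i^\top v_l)$. If $h_ih_l=0$, then $\phi_{il}$ is constant and the factor $q$ is not needed. So \eqref{eq:dual} gives $\E[w^\top\Pi\Gamma^{(q)}[\theta]w]\ge w^\top\Pi\Lambda w$. Since $w\ne0$, \eqref{eq:nd} shows that \eqref{eq:cut} fails for $\Gamma^{(q)}$.
\end{proof}

We now show that the factor $q_*$ is inherent in the problem. Consider reversible data with independent jumps, given by rational numbers $\lambda_i$, $\gamma_{il}$ and $e^{h_i}$. A \emph{test with loss $q$} is an algorithm that accepts only data that guarantee ISS, and that accepts whenever the data with the gains $\Gamma^{(q)}$ guarantee ISS.

For a loopless graph with nonnegative integer edge weights, let $\mc$ be the largest weight of a cut. We use the following result.
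\begin{quote}
(MC)\quad For each fixed $q'\in(1,q_*)$, it is NP-hard, given a graph and a rational $b>0$, to distinguish $\mc\ge b$ from $\mc\le b/q'$.
\end{quote}
For $q'<17/16$, this is due to H\aa stad \cite{Has}. The full range was obtained under the Unique Games Conjecture in \cite{KKMO,MOO}, and unconditionally in the recent preprint \cite{OAI}.

\begin{theorem}\label{thm:hard}
Consider linear reversible gains and independent jumps.
\begin{enumerate}
\item For each rational $q>q_*$, there is a polynomial-time test with loss $q$.
\item For $1\le q<q_*$, there is no polynomial-time test with loss $q$ unless $\mathrm P=\mathrm{NP}$, even for symmetric gains. For $q\ge17/16$, this statement relies on \cite{OAI}.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Rational weights $\pi_i$ can be computed along a spanning forest. Suppose that the data with the gains $\Gamma^{(q)}$ guarantee ISS. The matrices $\Pi(\Lambda-\Gamma^{(q)}[\theta])$ at the vertices are then positive definite, with rational entries of polynomial size. By the usual determinant bound, their eigenvalues exceed a rational $\varepsilon>0$ of polynomial size, which can be computed in advance. The proof of Theorem~\ref{thm:lmi}, with $\Pi\Lambda-\varepsilon I$ in place of $\Pi\Lambda$, gives a diagonal $D_0$ such that all diagonal $D$ with $D_0\preceq D\preceq D_0+\varepsilon I$ solve \eqref{eq:lmi}. As $B$ has zero diagonal, every solution satisfies $0\preceq D\preceq\Pi\Lambda$. Hence the ellipsoid method \cite{GLS} finds a solution within a known polynomial time. The test accepts iff a solution is found within this time.

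2. Choose a rational $e^h>1$ so large that $K:=\cosh2h$ satisfies $q':=q(K+1)/(K-1)<q_*$. Take an instance of (MC) with the vertices $1,\dots,n$, the weighted adjacency matrix $A$ and the total edge weight $a_0\ge1$. Recall that $a_0\le2\,\mc$. Put
\[
 \ell:=\frac{2(a_0+(K-1)b)}{n},\qquad r:=4Ka_0+\ell,\qquad M:=nr^2+r+1 .
\]
We form a network with one subsystem for each vertex and a hub $0$. For $i,l\ge1$, let
\[
 h_i:=h,\quad\lambda_i:=M+\ell,\quad\gamma_{il}:=A_{il},\qquad
 h_0:=0,\quad\lambda_0:=nM,\quad\gamma_{0i}:=\gamma_{i0}:=M/\cosh h .
\]
For a sign vector $\theta$, let $A_\theta$ be $A$ with the entries across the corresponding cut multiplied by $K$, and let $\mathrm{cut}(\theta)$ be the weight of this cut. For $w=(w_0,v)\in\R^{1+n}$, we have
\begin{equation}\label{eq:form}
 w^\top(\Gamma^{(q)}[\theta]-\Lambda)w=-M|v-w_0\one|^2+v^\top(qA_\theta-\ell I)v ,
\end{equation}
and $\one^\top A_\theta\one=2(a_0+(K-1)\,\mathrm{cut}(\theta))$.

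Suppose that $\mc\ge b$. For a maximum cut, and with $q$ replaced by $1$, the form \eqref{eq:form} is nonnegative at $w=\one$. By \eqref{eq:nd} and Theorem~\ref{thm:rev}, the data do not guarantee ISS, and the test rejects.

Suppose that $\mc\le b/q'$. Then for every $\theta$,
\[
 q\,\one^\top A_\theta\one\le2q(K+1)\,\mc\le2(K-1)b\le\ell n-1 .
\]
Also, the spectral norm of $qA_\theta-\ell I$ is at most $r$, since $q<2$. Write $v=y\one+z$ with $y\in\R$ and $z\perp\one$. The form \eqref{eq:form} is then at most
\[
 -Mn(y-w_0)^2-M|z|^2-y^2+2\sqrt n\,r|y||z|+r|z|^2
 =-Mn(y-w_0)^2-\big(|y|-\sqrt n\,r|z|\big)^2-|z|^2 ,
\]
which is negative for $w\ne0$. So the data with the gains $\Gamma^{(q)}$ guarantee ISS, and the test accepts. Therefore a polynomial-time test with loss $q$ solves the problem in (MC).
\end{proof}

\subsection{Example}\label{ssec:ex}

We apply Theorem~\ref{thm:two} to the system
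\[
 \dot x_1=x_1+x_2^2,\quad\dot x_2=-3x_2+\mu\sqrt{|x_1|},\qquad x_1^+=e^{-1}x_1,\quad x_2^+=e\,x_2 .
\]
For $\mu=0.1$, it is shown in \cite[Section~4.3]{MYL} to be globally asymptotically stable under simultaneous jumps satisfying \eqref{eq:radt} with $\delta_1=1/0.45$, $N_1=1$ and \eqref{eq:adt} with $\delta_2=2.25$, $N_2=1$. We keep these frequencies, but use two channels, so that the subsystems may jump together or separately.

With $V_i:=|x_i|$, the data are $\lambda_1=11/9$, $\lambda_2=3/4$, $h_1=-N_1/2$, $h_2=N_2/2$, $\gamma_{12}(r)=r^2$ and $\gamma_{21}(r)=\mu\sqrt r$. The variable $z:=\sqrt{s_1}/s_2$ ranges over an interval whose endpoints have the ratio $K:=e^{N_1/2+N_2}$, and
\[
 \Gamma_\nu(w)=\big(\E_\nu[z^2]\,w_2^2,\ \mu\,\E_\nu[1/z]\sqrt{w_1}\big).
\]
Thus $\Phi<0$ on $\R^2_+\setminus\{0\}$ iff $\mu\,\E_\nu[z^2]^{1/2}\,\E_\nu[1/z]<\lambda_2\sqrt{\lambda_1}$ for all $\nu$. The margin in \eqref{eq:asg} then follows by homogeneity under $(w_1,w_2)\mapsto(t^2w_1,tw_2)$.

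Since $z^2$ and $1/z$ are convex, it suffices to consider laws of $z$ supported at the two endpoints, which we rescale to $1$ and $K$. For such laws, $\E[z^2]+K(K+1)\E[1/z]=1+K+K^2$. Maximizing under this constraint, we find that the data guarantee ISS iff
\begin{equation}\label{eq:ex}
 \mu\cdot\frac{2}{K(K+1)}\Big(\frac{1+K+K^2}{3}\Big)^{3/2}<\frac{\sqrt{11}}4 .
\end{equation}
The worst-case operator $\hat\Gamma$ would require $\mu K<\sqrt{11}/4$ instead.

For $N_1=N_2=1$, the thresholds for $\mu$ are about $0.409$ and $0.185$, respectively. For $N_1=N_2=2$, they are about $0.104$ and $0.041$. So the system with $\mu=0.1$ remains globally asymptotically stable when both chatter bounds are doubled. The construction in \cite[Section~4.3]{MYL} does not cover this case. In the notation used there, its rate conditions force $a<11/9$, $b<7.5$ and $L_2>1.225$, which contradicts its small-gain condition $L_2<\ln(ab^2)/4$.

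\section{Conclusion and future research}\label{sec:end}

For subsystems satisfying \eqref{eq:flow} and \eqref{eq:jump}, we have identified the small-gain condition that is exact in the sense of Definition~\ref{def:iss} for nonlinear feedback loops and for reversible networks with linear gains. The results suggest the following procedure.
\begin{enumerate}
\item Compute the net rates $\lambda_i$ and the numbers $h_i$ from \eqref{eq:data}.
\item For two subsystems, check \eqref{eq:asg} and apply Theorem~\ref{thm:two}.
\item For reversible linear gains, check \eqref{eq:cut} if there are few channels, and \eqref{eq:lmi} if there are many independent ones.
\item For other networks, use Theorem~\ref{thm:dir} (linear gains, synchronous or independent jumps) or Theorem~\ref{thm:nec} (nonlinear gains, independent jumps). These lose a factor of at most $2$ and $4$ in the gains, respectively.
\end{enumerate}

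Several questions remain open. We have no exact condition for general directed networks. By Proposition~\ref{prop:ring}, such a condition has to account for the lag that a signal accumulates along a cycle. For fixed parameters $c_i,d_i,\delta_k,N_k$, Theorem~\ref{thm:rev} leaves the range $1\le\rho_*<e^{2\eta}$ undecided. This range is narrow when the individual jumps are small and $N_k/\delta_k$ is short compared with $1/\bar\lambda$, but not otherwise. Finally, it would be useful to allow internal and external gains in the jump estimate \eqref{eq:jump}, as \cite{MYL} does.

\end{document}
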